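# Provable Low-Rank Training of Multivariate Linear Regression and Zero-Diagonal Linear Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear autoencoders (LAEs) with a zero diagonal have a closed-form solution at full rank, but their low-rank versions are trained by heuristics. We study how well these versions can be trained in polynomial time on arbitrary data. We first prove a Gaussian rounding theorem for multivariate regression problems whose outputs have Hessians that differ from a common matrix in a few directions. We then apply it to both standard low-rank LAEs. When the zero diagonal is a constraint, we compute a model of rank $k+5$ that is at least as good as every model of rank $k$, although exact training is NP-hard already for $k=1$. When the diagonal is subtracted, as in EDLAE, we compute a model of rank $O(k/\epsilon)$ whose excess loss is within a factor $1+\epsilon$ of the rank-$k$ optimum. Under the Exponential Time Hypothesis, no constant multiple of $k$ suffices to remove this factor. Our rank bounds do not depend on the number of items or on any condition number.

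## 1 Introduction

A linear autoencoder reconstructs each item in a user's history from the other items. The diagonal of its weight matrix is set to zero so that no item can predict itself. EASE [20] and EDLAE [21] show that this simple design is highly competitive in recommendation. A full weight matrix has $n^2$ entries for $n$ items, so large catalogues call for low-rank models [15, 21, 24].

Either restriction alone is easy to handle. A zero diagonal requires one matrix inversion [20], and a rank constraint requires one singular value decomposition [13]. Their combination is much less understood. Steck [21] trains low-rank EDLAE by an alternating method with no global guarantee. Li et al. [15] point out the lack of an exact solution and propose two approximations, both of which relax the diagonal constraint. Guo et al. [11] obtain a low-rank closed form for dropout-based objectives when all items have the same Hessian, and note that it does not apply otherwise. This leaves the following question:

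> Can a polynomial-time algorithm compete with the best rank-$k$ zero-diagonal LAE on arbitrary data, and how much extra rank does it need?

There are three obstacles.

**Item-specific Hessians:** Each column of the weight matrix excludes a different input. No single change of variables turns the problem into ordinary low-rank approximation.

**Degenerate Curvature:** A diagonal constraint gives each column a direction of infinite curvature, and subtracting the diagonal gives it a direction of zero curvature. Guarantees based on a restricted condition number [2, 19] are therefore vacuous.

**Correlated Items:** The excluded directions need not be orthogonal and may be almost linearly dependent. We will see that this allows the training problem to encode dense subgraph detection.

Our results are as follows.

- (Section 3) We formulate multivariate regression with nearly shared Hessians (Assumption 3.1). We show that a ridge surrogate can be rounded to a low-rank solution with no loss and only an additive overhead in rank (Theorem 3.4).

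- (Section 4) We optimize the surrogate. If the outputs only add curvature to the shared Hessian, a convex program matches the rank-$k$ optimum (Theorem 4.1). If they may also remove curvature, an iterative method comes within a factor $1+\epsilon$ (Theorem 4.3).

- (Section 5.1) We obtain rank $k+5$ with no loss for the constrained LAE, and rank $O(k/\epsilon)$ with factor $1+\epsilon$ for EDLAE and emphasized dropout (Theorem 5.1).

- (Section 5.2) We show that both kinds of relaxation are necessary. The constrained model needs some extra rank (Theorem 5.2), and the rank for EDLAE must grow faster than $k$ times any power of $\log(1/\epsilon)$ (Theorem 5.3).

Appendix A contains the proofs, Appendix B reviews related work, and Appendix C discusses what remains open.

## 2 Preliminaries

**Notation:** We write $w_j$ for column $j$ of $W$, $e_j$ for a standard basis vector, and $\mathbf 1$ for the all-ones vector. $\operatorname{Diag}(M)$ is the diagonal part of $M$, and $\operatorname{off}(M)=M-\operatorname{Diag}(M)$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\odot$ is the entrywise product. The *effective dimension* of $\Sigma\succeq0$ is
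$$\operatorname{ed}(\Sigma)=\operatorname{tr}\big(\Sigma(I+\Sigma)^{-1}\big).$$
Throughout, $k\ge1$ is an integer and $\epsilon,\delta\in(0,1)$.

**Model of Computation:** Inputs are rational. For our algorithms we count arithmetic operations, symmetric eigendecompositions and Gaussian draws. *Polynomial time* means that this count is polynomial in the bit length of the input, in $\ln(1/\delta)$, and in $1/\epsilon$ when it appears.

**Zero-Diagonal LAEs [20, 21]:** Let $X\in\mathbb R^{m\times n}$ contain the data of $m$ users on $n$ items. Let $\Lambda\succeq0$ be diagonal, and assume $G=X^TX+\Lambda\succ0$. The training loss is
$$f(W)=\|X-XW\|_F^2+\|\Lambda^{1/2}W\|_F^2 .$$
EASE uses a multiple of $I$ for $\Lambda$, and dropout leads to a multiple of $\operatorname{Diag}(X^TX)$. The best zero-diagonal matrix is $W^\star=I-G^{-1}\operatorname{Diag}(G^{-1})^{-1}$. Indeed, $G(I-W^\star)$ is diagonal, so every zero-diagonal $W$ satisfies
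$$f(W)=\operatorname{tr}\big((I-W)^TG(I-W)\big)-\operatorname{tr}\Lambda=f(W^\star)+\|G^{1/2}(W-W^\star)\|_F^2 .\tag{1}$$

**Low-Rank LAEs:** The *constrained model* [15] and the *subtracted model* [21] are
$$\min\{f(W):\ \operatorname{rank}W\le k,\ \operatorname{Diag}(W)=0\},\tag{C}$$
$$\inf\{f(\operatorname{off}(L)):\ \operatorname{rank}L\le k\}.\tag{S}$$
The *excess loss* of a solution is its loss minus the optimum without the rank constraint. A multiplicative guarantee for the excess loss implies the same guarantee for the loss.

**Emphasized Dropout [11, 21]:** Let $\Delta\in\{0,1\}^{m\times n}$ have independent entries, each zero with probability $p\in(0,1)$. Put $\Omega_{uj}=a$ if $\Delta_{uj}=0$, and $\Omega_{uj}=b$ otherwise. The rank-constrained problem is
$$\inf\big\{\mathbb E\|\Omega\odot(X-(\Delta\odot X)W)\|_F^2:\ \operatorname{rank}W\le k\big\}.\tag{D}$$
We assume here that $X$ has no zero column. The case $b=0$ gives (S) after rescaling [21], and the case $a=b$ has a closed form [11].

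## 3 Gaussian Rounding for Multivariate Linear Regression

### 3.1 The Curvature Assumption

Let $A=[a_1,\dots,a_n]\in\mathbb R^{d\times n}$ and $C_1,\dots,C_n\succeq0$. Define
$$q_j(w)=\sup_{z\in\mathbb R^d}\big\{2z^T(a_j-w)-z^TC_jz\big\},\qquad \mathcal E(W)=\sum_{j=1}^n q_j(w_j).\tag{2}$$
If $C_j=H_j^{-1}$, then $q_j(w)=(w-a_j)^TH_j(w-a_j)$. This is the excess loss of a least-squares problem with solution $a_j$, and we call $H_j$ its Hessian. A singular $C_j$ imposes linear constraints, because $q_j(w)=\infty$ unless $w-a_j\in\operatorname{range}(C_j)$. We write
$$\mathrm{OPT}_k=\min_{\operatorname{rank}W\le k}\mathcal E(W).$$
The minimum exists because $\mathcal E$ is lower semicontinuous and coercive. We assume it is finite.

**Assumption 3.1.** A matrix $G\succ0$ is given such that every $C_j-G^{-1}$ has at most $s$ positive and at most $t$ negative eigenvalues.

For invertible $C_j$, this says that $H_j-G$ has at most $s$ negative and $t$ positive eigenvalues. Each output thus has at most $s$ *soft* directions and $t$ *stiff* directions relative to $G$. These directions may vary with $j$, and their curvatures are unrestricted.

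**Example 3.2.** Suppose $n$ ridge regression tasks share a design matrix and a positive ridge parameter. If each task omits at most $s$ of the shared samples and adds at most $t$ of its own, then Assumption 3.1 holds.

Replacing $(w,a_j,C_j)$ by $(G^{1/2}w,G^{1/2}a_j,G^{1/2}C_jG^{1/2})$ preserves losses and ranks. In Sections 3 and 4 we may therefore take $G=I$ and write
$$C_j=I+D_j-E_j,\qquad \operatorname{rank}D_j\le s,\quad\operatorname{rank}E_j\le t,\tag{3}$$
where $D_j,E_j\succeq0$ are the positive and negative parts of $C_j-I$.

### 3.2 The Rounding Bound

We replace the unknown column space of $W$ by a covariance matrix $\Sigma\succ0$, and use the surrogate
$$F(\Sigma)=\sum_{j=1}^n a_j^T(\Sigma+C_j)^{-1}a_j .$$
This is the optimal value when the rank constraint is replaced by the penalty $\sum_jw_j^T\Sigma^{-1}w_j$. We return to a low-rank matrix by sampling its column space from $\mathcal N(0,\Sigma)$. The following inequality shows that three samples beyond the effective dimension are enough.

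**Lemma 3.3.** *Let $\Gamma\succ0$, and let $r\ge\operatorname{ed}(\Gamma)+3$ be an integer. Let $\Pi$ be the orthogonal projector onto the span of $r$ independent $\mathcal N(0,\Gamma)$ vectors. Then*
$$\mathbb E[I-\Pi]\preceq(I+\Gamma)^{-1}.$$

A Gaussian sample remains Gaussian in the coordinates of each output, and $t$ stiff directions increase its effective dimension by at most $t$. One sample therefore serves all outputs. For a subspace $U$, put $\mathcal E(U)=\sum_j\min_{w\in U}q_j(w)$.

**Theorem 3.4.** *Assume (3). Let $\Sigma\succ0$, and let $r\ge\operatorname{ed}(\Sigma)+t+3$ be an integer.*

*(a) If $U$ is spanned by $r$ independent $\mathcal N(0,\Sigma)$ vectors, then $\mathbb E\,\mathcal E(U)\le F(\Sigma)$.*

*(b) From $\lceil(2n+1)\ln(1/\delta)\rceil$ independent such subspaces, least squares produces a matrix $W$ of rank at most $r+1$ that satisfies $\mathcal E(W)\le(1-\frac1{2n})F(\Sigma)$ with probability at least $1-\delta$.*

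## 4 Methods for Computing the Covariance

It remains to find $\Sigma$ with small effective dimension and small $F(\Sigma)$. With $\sigma_i(A)$ denoting the singular values in decreasing order, set
$$\kappa=\max\{1,\|C_1\|,\dots,\|C_n\|\},\qquad \tau=\kappa^{-1}\sum_{i>k}\sigma_i(A)^2 .$$
Since $q_j(w)\ge\|w-a_j\|^2/\kappa$, we have $\tau\le\mathrm{OPT}_k$. If $\tau=0$, we return $A$. Otherwise, $\ln\kappa$ and $\ln(\|A\|_F^2/\tau)$ are polynomially bounded in the input length. They affect only the running time.

### 4.1 Convex Solution without Soft Directions

Suppose $s=0$, and write $E_j=R_jR_j^T$. In the variable $Q=(I+\Sigma)^{-1}$, the surrogate becomes
$$\widetilde F(Q)=\sum_{j=1}^n\sup_y\big\{(a_j+R_jy)^TQ(a_j+R_jy)-\|y\|^2\big\}.\tag{4}$$
This function is convex, and $\operatorname{ed}(\Sigma)=\operatorname{tr}(I-Q)$ is affine. Minimizing (4) under a trace constraint is a matrix perspective relaxation in the sense of [3]. Theorem 3.4 rounds it without loss.

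**Theorem 4.1.** *Under Assumption 3.1 with $s=0$, a polynomial-time algorithm returns $W$ such that, with probability at least $1-\delta$,*
$$\operatorname{rank}W\le k+t+4\qquad\text{and}\qquad\mathcal E(W)\le\mathrm{OPT}_k .$$

### 4.2 The General Bound and Its Algorithm

With soft directions, the surrogate is no longer convex in $Q$. A subspace close to a soft direction can greatly reduce a column's loss even when the gradient barely points toward it. We compensate by increasing the variance along each column's soft directions, in proportion to that column's current loss.

For $T=I+\Sigma$ with $\Sigma\succeq I/d$, define
$$z_j=(\Sigma+C_j)^{-1}a_j,\qquad c_j=a_j^Tz_j,\qquad K_j=I-T^{1/2}(T+D_j)^{-1}T^{1/2},$$
$$\bar F=\max\{F(\Sigma),\tau\},\qquad S(T)=\frac1{\bar F}\sum_{j=1}^n\Big(T^{1/2}z_jz_j^TT^{1/2}+c_jK_j\Big).$$
The first term in the sum is a preconditioned negative gradient, and the second is the compensation.

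**Lemma 4.2.** *The matrix $S=S(T)$ is positive semidefinite and has the following properties.*

*(a) For every subspace $U$, the orthogonal projector $\Pi$ onto $T^{-1/2}U$ satisfies $\bar F\operatorname{tr}(\Pi S)\ge F(\Sigma)-\mathcal E(U)$.*

*(b) $\operatorname{tr}((I-T^{-1})S)\le s+1$ and $\operatorname{tr}S\le d+s+1$.*

*(c) $\|T^{1/2}ST^{1/2}\|\le5d^2\kappa^2\|A\|_F^2/\tau$.*

Part (a) says that $S$ overlaps every subspace that improves on the current surrogate value. Parts (b) and (c) control the effective dimension and the norm of the iterates.

**Algorithm 1: Low-rank regression with soft and stiff directions**

1. Set $\mu=2(k+1)\lceil1+1/\epsilon\rceil$, $\eta=(8\mu d)^{-2}$, $B=5\mu d^2\kappa^2\|A\|_F^2/\tau$ and $N=\lceil2k\eta^{-1}\ln B\rceil$. Start from $T_0=(1+1/d)I$.
2. For $i=0,\dots,N-1$, compute
$$\widetilde T_i=(1-\eta)T_i+\eta\mu\,T_i^{1/2}S(T_i)T_i^{1/2}.$$
Obtain $T_{i+1}$ by replacing each eigenvalue $\lambda$ of $\widetilde T_i$ with $\max\{\lambda,1+1/d\}$.
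3. Among the matrices $\Sigma_i=T_i-I$ with $\operatorname{ed}(\Sigma_i)\le2\mu(s+1)+3$, select one that minimizes $F$.
4. Round it by Theorem 3.4(b), with $r=2\mu(s+1)+t+6$.

**Theorem 4.3.** *Under Assumption 3.1, Algorithm 1 runs in polynomial time and returns $W$ such that, with probability at least $1-\delta$,*
$$\operatorname{rank}W\le4(s+1)(k+1)\lceil1+1/\epsilon\rceil+t+7\qquad\text{and}\qquad\mathcal E(W)\le(1+\epsilon)\mathrm{OPT}_k .$$

## 5 Low-Rank Training of LAEs

### 5.1 Applying the Bounds to LAEs

In (C), each column has one stiff direction and no soft direction. In (S) and (D), the Hessian of column $j$ differs from a shared matrix only in row and column $j$, which gives at most one direction of each kind.

**Theorem 5.1.** *For every instance, each of the following can be computed in polynomial time with success probability at least $1-\delta$.*

*(a) For (C): a zero-diagonal matrix of rank at most $k+5$ whose loss is at most the rank-$k$ optimum.*

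*(b) For (S): a matrix $L$ of rank at most $8(2k+1)\lceil1+2/\epsilon\rceil+8$ whose excess loss is at most $1+\epsilon$ times the infimum of the excess loss at rank $k$.*

*(c) For (D) with $a,b>0$: a matrix of rank at most $8(k+1)\lceil1+1/\epsilon\rceil+8$ whose excess loss is at most $1+\epsilon$ times the optimal excess loss at rank $k$.*

Part (b) places no bound on the weights of the competing model, and it holds even if the infimum is not attained.

### 5.2 Hardness Analysis

The extra rank in Theorem 5.1(a) cannot be removed entirely.

**Theorem 5.2.** *Problem (C) is strongly NP-hard, even for $k=1$, binary $X$ and $\Lambda=I$.*

Although (S) looks similar to (C), it admits no analogue of Theorem 5.1(a).

**Theorem 5.3.** *Assume the Exponential Time Hypothesis (ETH). There is a constant $c>0$ for which no deterministic polynomial-time algorithm achieves the following on all instances of (S) with sufficiently large $n$: rank at most $k\,n^{1/(\ln\ln n)^c}$, and excess loss at most $1+\frac1{4n}$ times the rank-$k$ infimum.*

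The same reduction excludes randomized algorithms under randomized ETH. In particular, the rank in Theorem 5.1(b) cannot then be improved to $k\cdot\operatorname{polylog}(n/\epsilon)$.

## A Proofs of Theorems and Lemmas

Symbols introduced inside a proof are local to that proof.

***Proof of Lemma 3.3:***

If $d\le r$, then $\Pi=I$ almost surely. Assume $d>r$, and choose coordinates in which $\Gamma$ is diagonal with entries $\sigma_1,\dots,\sigma_d$. The $d\times r$ sample matrix has rows $\sqrt{\sigma_l}\,g_l^T$, where the $g_l\sim\mathcal N(0,I_r)$ are independent. Changing the sign of one $g_l$ shows that $\mathbb E\Pi$ is diagonal. The ordering of the coordinates is arbitrary, so it suffices to bound the first diagonal entry. Put
$$V=\sum_{l\ge2}\sigma_lg_lg_l^T,\qquad Z=\frac1{g_1^TV^{-1}g_1},\qquad z=\mathbb EZ .$$
The matrix $V$ is almost surely invertible. Cauchy–Schwarz gives $Z\le g_1^TVg_1/\|g_1\|^4$, so $0<z\le\operatorname{tr}\Gamma/(r-2)<\infty$.

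By the Sherman–Morrison formula, $1-\Pi_{11}=Z/(Z+\sigma_1)$. This is increasing and concave in $Z$. By Jensen's inequality, it is enough to prove $z\le1$.

For $l\ge2$, define
$$h_l=\sigma_lg_l^TV^{-1}g_l,\qquad \rho_l=\sigma_lZ\,(g_l^TV^{-1}g_1)^2 .$$
These quantities are nonnegative, with $\sum_lh_l=r$ and $\sum_l\rho_l=1$. We claim that
$$\mathbb E[Zh_l-3Z\rho_l]\le\mathbb E\frac{\sigma_lZ}{\sigma_l+Z}.\tag{5}$$

Fix $l$, write $\sigma=\sigma_l$ and $P=[g_1,g_l]$, and set
$$V'=V+\sigma g_1g_1^T=\sum_{i\ne1,l}\sigma_ig_ig_i^T+\sigma PP^T,\qquad M=\sigma P^T(V')^{-1}P .$$
Almost surely, the $2\times2$ matrix $M$ satisfies $0\prec M\preceq I$ and $M_{11}<1$. Applying Sherman–Morrison to $V=V'-\sigma g_1g_1^T$ gives
$$Z=\sigma\frac{1-M_{11}}{M_{11}},\qquad \sigma g_l^TV^{-1}g_1=\frac{M_{12}}{1-M_{11}},\qquad h_l=M_{22}+\frac{M_{12}^2}{1-M_{11}} .$$
Hence
$$Zh_l=\sigma\frac{M_{22}-\det M}{M_{11}},\qquad Z\rho_l=\sigma\frac{M_{12}^2}{M_{11}^2},\qquad\frac{\sigma Z}{\sigma+Z}=\sigma(1-M_{11}).\tag{6}$$

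For a planar rotation $O$, replacing $P$ by $PO$ preserves the joint distribution and leaves $V'$ unchanged. It replaces $M$ by $O^TMO$. We may therefore average (6) over rotations before taking expectations.

Let $\alpha$ and $\gamma$ be the arithmetic and geometric means of the eigenvalues of $M$. Then $0<\gamma\le\alpha\le1$. With $\beta=\sqrt{\alpha^2-\gamma^2}$ and $\theta$ uniform on $[0,2\pi]$, the rotated entries are
$$M_{11}=\alpha+\beta\cos\theta,\qquad M_{12}=\beta\sin\theta,\qquad M_{22}=2\alpha-M_{11}.$$
We have $\mathbb E_\theta M_{11}=\alpha$ and $\mathbb E_\theta M_{11}^{-1}=1/\gamma$. Integration by parts gives
$$\mathbb E_\theta\frac{M_{12}^2}{M_{11}^2}=-\mathbb E_\theta\frac{\beta\cos\theta}{\alpha+\beta\cos\theta}=\frac\alpha\gamma-1 .$$
It follows that
$$\frac1\sigma\mathbb E_\theta\Big[\frac{\sigma Z}{\sigma+Z}-Zh_l+3Z\rho_l\Big]=(1-\alpha)-\Big(\frac{2\alpha-\gamma^2}{\gamma}-1\Big)+3\Big(\frac\alpha\gamma-1\Big)=(1-\gamma)\Big(\frac\alpha\gamma-1\Big)\ge0 .$$
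This proves (5). Summing over $l$ and using Jensen's inequality again,
$$(r-3)z\le\sum_{l\ge2}\frac{\sigma_lz}{\sigma_l+z}.$$
If $z>1$, dividing by $z$ gives $r-3<\operatorname{ed}(\Gamma)$, a contradiction. ∎

***Proof of Theorem 3.4:***

(a) Fix a column and omit its index. We use only that $C\succeq0$ and $C\succeq I-E$ with $\operatorname{rank}E\le t$.

First suppose $C\succ0$. The subspace $C^{-1/2}U$ is spanned by Gaussian vectors with covariance $\Gamma=C^{-1/2}\Sigma C^{-1/2}$. Define
$$M=I+\Sigma^{-1/2}C\Sigma^{-1/2},\qquad M_0=I+\Sigma^{-1}.$$
Then $\operatorname{ed}(\Gamma)=\operatorname{tr}M^{-1}$ and $\operatorname{ed}(\Sigma)=\operatorname{tr}M_0^{-1}$. Moreover, $M\succeq I$ and $M\succeq M_0-\Sigma^{-1/2}E\Sigma^{-1/2}$. With eigenvalues in increasing order, Weyl's inequality gives $\lambda_{i+t}(M)\ge\lambda_i(M_0)$. Thus
$$\operatorname{ed}(\Gamma)\le t+\operatorname{ed}(\Sigma)\le r-3 .$$
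Let $\Pi$ project onto $C^{-1/2}U$. Lemma 3.3 yields
$$\mathbb E\min_{w\in U}q(w)=a^TC^{-1/2}\,\mathbb E[I-\Pi]\,C^{-1/2}a\le a^T(\Sigma+C)^{-1}a .$$

For singular $C$, apply this argument to $C+\xi I$, and call the resulting loss $q^\xi$. By (2), $q^\xi$ increases pointwise to $q$ as $\xi\downarrow0$. The minima over $U$ also converge. Indeed, if their limit $v$ is finite, the minimizers are bounded. Any accumulation point $w$ satisfies $q^\xi(w)\le v$ for every $\xi$, and hence $q(w)\le v$. Monotone convergence now gives the same bound for singular $C$. Summing over the columns proves (a).

(b) By Markov's inequality, each draw satisfies $\mathcal E(U)\le(1+\frac1{2n})F(\Sigma)$ with probability at least $1/(2n+1)$. The best draw does so with probability at least $1-\delta$.

Add to this subspace the vector $a_j$ of a column with the largest loss. That column's loss becomes zero, so at least a $1/n$ fraction of the total is removed. Solve the resulting least-squares problem for each column, with its linear constraints if there are any. The claim follows from $(1-\frac1n)(1+\frac1{2n})\le1-\frac1{2n}$. ∎

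***Proof of Theorem 4.1:***

For $Q\succ0$, we have $v^TQv=\sup_z\{2z^Tv-z^TQ^{-1}z\}$. Substituting this and maximizing first over $y$ gives
$$\sup_y\big\{(x+R_jy)^TQ(x+R_jy)-\|y\|^2\big\}=\sup_z\big\{2z^Tx-z^T(Q^{-1}-E_j)z\big\}.\tag{7}$$
In particular, $\widetilde F(Q)=F(Q^{-1}-I)$ whenever $0\prec Q\prec I$. Let
$$\mathcal Q=\{Q:\ 0\preceq Q\preceq I,\ \operatorname{tr}(I-Q)\le k\}.$$
Let $W$ attain $\mathrm{OPT}_k$, and let $Q^*\in\mathcal Q$ project onto the orthogonal complement of its column space. For every $y$,
$$\|Q^*(a_j+R_jy)\|^2\le\|a_j-w_j+R_jy\|^2 .$$
Using (7) with $Q=I$ and $x=a_j-w_j$, we obtain $\widetilde F(Q^*)\le\mathrm{OPT}_k$.

To stay away from the boundary, put
$$Q_0=\Big(1-\frac1{2d}\Big)I,\qquad\theta=\frac{\tau}{8nd\|A\|_F^2},\qquad\mathcal Q_\theta=(1-\theta)\mathcal Q+\theta Q_0\subseteq\mathcal Q .$$
Since $\widetilde F(Q_0)\le2d\|A\|_F^2$, convexity gives $\min_{\mathcal Q_\theta}\widetilde F\le\mathrm{OPT}_k+\tau/(4n)$. Every $Q\in\mathcal Q_\theta$ is positive definite and satisfies $Q^{-1}-I\succeq\frac\theta{2d}I$. Thus $0\le\widetilde F\le2d\|A\|_F^2/\theta$ on $\mathcal Q_\theta$, and values and gradients are computable by matrix inversion.

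We use the ellipsoid method [5, Theorem 2.4]. For a convex function bounded in absolute value by $b$ on a $p$-dimensional convex body with inner and outer radii $r_0$ and $r_1$, it reaches accuracy $\xi$ with $O(p^2\log(br_1/(r_0\xi)))$ separation and gradient calls. The set $\mathcal Q_\theta$ contains a Frobenius ball of radius $1/(4d)$ and lies in one of radius $\sqrt d$. Separation requires one eigendecomposition.

Taking $\xi=\tau/(4n)$, we obtain in polynomial time a matrix $\Sigma=Q^{-1}-I\succ0$ with
$$\operatorname{ed}(\Sigma)\le k,\qquad F(\Sigma)\le\Big(1+\frac1{2n}\Big)\mathrm{OPT}_k .$$
Theorem 3.4(b) with $r=k+t+3$ completes the proof. ∎

***Proof of Lemma 4.2:***

We have $K_j=I-(I+T^{-1/2}D_jT^{-1/2})^{-1}$. Hence $0\preceq K_j\preceq I$ and $\operatorname{rank}K_j\le s$. In particular, $S\succeq0$.

(a) Fix $j$ and $w\in U$ with $q_j(w)<\infty$. Put $\gamma=c_j-q_j(w)$, so that $\gamma\le c_j$. By (2),
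$$q_j(w)\ge(a_j-w)^T(\Sigma+C_j)^{-1}(a_j-w).$$
Since $\Sigma+C_j\preceq T+D_j$, it follows that
$$\gamma\le2z_j^Tw-w^T(T+D_j)^{-1}w .$$
Let $u=T^{-1/2}w$ and $\pi=\operatorname{tr}(\Pi K_j)$. Then $u=\Pi u$ and $u^TK_ju\le\pi\|u\|^2$. Therefore
$$\gamma\le2\|\Pi T^{1/2}z_j\|\,\|u\|-(1-\pi)\|u\|^2 .$$
If $\pi<1$, maximizing over $\|u\|$ gives $(1-\pi)\gamma\le\|\Pi T^{1/2}z_j\|^2$. Adding $\pi\gamma\le\pi c_j$, we obtain
$$c_j-q_j(w)\le\|\Pi T^{1/2}z_j\|^2+c_j\operatorname{tr}(\Pi K_j).$$
This inequality is immediate if $\pi\ge1$ or $q_j(w)=\infty$. Choose the best $w\in U$ for each $j$ and sum.

(b) We have $z_j^T(T-I)z_j\le z_j^T(\Sigma+C_j)z_j=c_j$. Since $T\preceq(d+1)\Sigma$, also $z_j^TTz_j\le(d+1)c_j$. Both claims follow from $\operatorname{tr}K_j\le s$ and $\sum_jc_j\le\bar F$.

(c) We have $Tz_j=a_j-(C_j-I)z_j$ and $\|z_j\|\le d\|a_j\|$. Thus $\|Tz_j\|\le2d\kappa\|a_j\|$. In addition,
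$$T^{1/2}K_jT^{1/2}=D_j-D_j(T+D_j)^{-1}D_j\preceq\kappa I .$$
Hence $\|T^{1/2}ST^{1/2}\|\le4d^2\kappa^2\|A\|_F^2/\tau+\kappa$. The claim follows because $\tau\le\|A\|_F^2$. ∎

***Proof of Theorem 4.3:***

By Lemma 4.2(c) and induction,
$$(1+1/d)I\preceq T_i\preceq BI .$$
Put $Y_i=\mu S(T_i)-I$, so that $\widetilde T_i=T_i^{1/2}(I+\eta Y_i)T_i^{1/2}$. We have $Y_i\succeq-I$. Since we may assume $s\le d$, Lemma 4.2(b) gives $\|Y_i\|_F\le4\mu d$. Consequently,
$$(I+\eta Y_i)^{-1}\preceq I-\eta Y_i+2\eta^2Y_i^2,\qquad2\eta^2\operatorname{tr}Y_i^2\le\eta/2 .\tag{8}$$

*Average loss.* Let $U$ be a $k$-dimensional subspace with $\mathcal E(U)=\mathrm{OPT}_k$, and let $V$ be an orthonormal basis of $U$. Define
$$\Psi(T)=\ln\det(V^TT^{-1}V),\qquad g_i=\max\{0,\ 1-\mathrm{OPT}_k/F(\Sigma_i)\}.$$
Then $-k\ln B\le\Psi(T_i)\le0$. Let $O_i$ be an orthonormal basis of $T_i^{-1/2}U$. We claim that $\operatorname{tr}(O_i^TS(T_i)O_i)\ge g_i$. This is trivial when $g_i=0$. Otherwise $F(\Sigma_i)>\mathrm{OPT}_k\ge\tau$, so $\bar F=F(\Sigma_i)$ and Lemma 4.2(a) applies.

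Using $T_{i+1}\succeq\widetilde T_i$, the inequality $\ln\det M\le\operatorname{tr}(M-I)$, and (8),
$$\Psi(T_{i+1})-\Psi(T_i)\le\ln\det\big(O_i^T(I+\eta Y_i)^{-1}O_i\big)\le\eta\big(k+\tfrac12-\mu g_i\big).$$
Summing over $i$ gives
$$\frac\mu N\sum_{i<N}g_i\le k+\frac12+\frac{k\ln B}{\eta N}\le k+1 .\tag{9}$$

*Average effective dimension.* Define $\Phi(T)=\operatorname{tr}\varphi(T)$, where $\varphi(x)=\ln x+1/x$. By (8) and Lemma 4.2(b),
$$\Phi(\widetilde T_i)-\Phi(T_i)\le\eta\operatorname{tr}\big((I-T_i^{-1})Y_i\big)+\frac\eta2\le\eta\big(\mu(s+1)-\operatorname{ed}(\Sigma_i)+\tfrac12\big).$$
Let $x_0=1+1/d$. Passing from $\widetilde T_i$ to $T_{i+1}$ raises an eigenvalue by at most $\eta x_0$, and only up to $x_0$. For $0<x\le x_0$,
$$\varphi'(x)=\frac{x-1}{x^2}\le\frac1{dx_0^2}.$$
This step therefore increases $\Phi$ by at most $\eta$ in total. Since $\varphi$ is increasing on $[1,\infty)$, we have $\Phi(T_N)\ge\Phi(T_0)$. Summing over $i$ gives
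$$\frac1N\sum_{i<N}\operatorname{ed}(\Sigma_i)\le\mu(s+1)+\frac32 .\tag{10}$$

*Selecting an iterate.* By (9) and (10), some $i$ satisfies
$$\frac{\mu g_i}{k+1}+\frac{\operatorname{ed}(\Sigma_i)}{\mu(s+1)+3/2}\le2 .$$
Both terms are nonnegative. This iterate is therefore eligible in Step 3, and $g_i\le2(k+1)/\mu\le\epsilon/(1+\epsilon)$. Hence $F(\Sigma_i)\le(1+\epsilon)\mathrm{OPT}_k$. The selected iterate is at least as good, and Theorem 3.4(b) gives the stated loss and rank. The number of iterations is $O(k^3d^2\epsilon^{-2}\ln B)$, which is polynomial. ∎

***Proof of Theorem 5.1:***

(a) Take $A=W^\star$ and
$$C_j=G^{-1}-\frac{G^{-1}e_je_j^TG^{-1}}{(G^{-1})_{jj}} .$$
The matrix $G^{1/2}C_jG^{1/2}$ is the orthogonal projector onto $(G^{-1/2}e_j)^\perp$. Thus $q_j(w)=\|G^{1/2}(w-w_j^\star)\|^2$ if $e_j^Tw=0$, and $q_j(w)=\infty$ otherwise. By (1), $\mathcal E$ is the excess loss of (C), including its diagonal constraint. Apply Theorem 4.1 with $t=1$.

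(b) Write $\mathcal E_0(L)=\|G^{1/2}(\operatorname{off}(L)-W^\star)\|_F^2$. Let $v$ be its infimum at rank $k$, and let $\lambda=\lambda_{\min}(G)$.

*We first find either an exact solution or a positive lower bound on $v$.* This step is an elimination argument of the kind used in [14]. Maintain disjoint index sets $\mathcal I,\mathcal J$ of equal size, initially empty, with $W^\star_{\mathcal I\mathcal J}$ invertible. Put
$$M=W^\star_{*\mathcal J}(W^\star_{\mathcal I\mathcal J})^{-1}W^\star_{\mathcal I*},$$
with $M=0$ initially. If distinct $i,j\notin\mathcal I\cup\mathcal J$ satisfy $M_{ij}\ne W^\star_{ij}$, add $i$ to $\mathcal I$ and $j$ to $\mathcal J$. The Schur complement is nonzero, so invertibility is preserved.

Suppose this process stops with $|\mathcal I|\le k$. The matrix $M$ agrees with $W^\star$ on rows $\mathcal I$ and columns $\mathcal J$. Their off-diagonal differences therefore lie only in rows $\mathcal J$ and columns $\mathcal I$. Correcting these rows and columns gives a matrix of rank at most $3k$ with zero excess loss, which we return.

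Otherwise, stop when $|\mathcal I|=k+1$. The block $\mathcal I\times\mathcal J$ avoids the diagonal, so
$$v\ge v_0:=\lambda\,\sigma_{\min}(W^\star_{\mathcal I\mathcal J})^2>0 .$$
The quantity $|\ln v_0|$ is polynomially bounded in the input length.

*We next regularize the diagonal.* Let $P_j=I-e_je_j^T$. For $\zeta>0$, take $A=W^\star$ and $H_j=P_jGP_j+\zeta e_je_j^T\succ0$. The resulting loss is
$$\mathcal E_\zeta(L)=\mathcal E_0(L)+\zeta\sum_jL_{jj}^2 .$$
The difference $H_j-G$ has the form $e_ju^T+ue_j^T$. It has at most one eigenvalue of each sign, so Assumption 3.1 holds with $s=t=1$.

Consider any $L$ of rank at most $k$ with $\mathcal E_0(L)\le\mathcal E_0(0)$. By the triangle inequality, $\|\operatorname{off}(L)\|_F^2\le4\mathcal E_0(0)/\lambda$. At most $k$ indices satisfy $|L_{jj}|>\sum_{i\ne j}|L_{ij}|$, because their principal submatrix is strictly diagonally dominant and hence invertible.

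Set those diagonal entries to zero. The rank becomes at most $2k$, the value of $\mathcal E_0$ is unchanged, and the squared diagonal entries now sum to at most $n\|\operatorname{off}(L)\|_F^2$. Taking the infimum over $L$,
$$\min_{\operatorname{rank}L\le2k}\mathcal E_\zeta(L)\le v+4n\zeta\,\mathcal E_0(0)/\lambda .$$
Choose $\zeta$ of polynomial bit length so that the last term is at most $\epsilon v_0/4$. Apply Theorem 4.3 with rank $2k$ and accuracy $\epsilon/2$. Its output has the stated rank and satisfies
$$\mathcal E_0\le\mathcal E_\zeta\le(1+\epsilon/2)(1+\epsilon/4)v\le(1+\epsilon)v .$$

(c) Let
$$\bar G=\mathbb E[(\Delta\odot X)^T(\Delta\odot X)]=(1-p)^2X^TX+p(1-p)\operatorname{Diag}(X^TX)\succ0 .$$
The objective is a sum of explicitly computable quadratics, one for each column of $W$. Their Hessians are
$$(H_j)_{il}=\sum_u\mathbb E[\Omega_{uj}^2\Delta_{ui}\Delta_{ul}]\,X_{ui}X_{ul},$$
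and $H_j\succeq\min\{a,b\}^2\bar G\succ0$. If $i,l\ne j$, then $\Omega_{uj}$ is independent of $(\Delta_{ui},\Delta_{ul})$. Thus $H_j$ agrees with $(pa^2+(1-p)b^2)\bar G$ outside row and column $j$. Apply Theorem 4.3 with $s=t=1$. ∎

***Proof of Theorem 5.2:***

We reduce from maximum bisection. This problem is NP-hard, as one sees by adding isolated vertices to an instance of maximum cut [9]. Let $\mathsf A$ be the adjacency matrix of a graph on an even number $n\ge4$ of vertices. Set
$$\xi=n^{-2},\qquad\theta=n^{-7},\qquad M=\mathbf 1\mathbf 1^T-I+\xi\mathsf A,\qquad G=I+\theta M .$$
The matrix $n^9G$ equals $X^TX+I$ for a binary $X$ of polynomial size. To construct $X$, create $n^2+\mathsf A_{il}$ users with exactly the items $\{i,l\}$ for each pair. Then add single-item users until each item occurs $n^9-1$ times. By (1), scaling $G$ only scales loss differences, so we work with $G$.

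A zero-diagonal matrix of rank one has the form $uv^T$, where $u$ is supported on a set $\mathcal S$ and $v$ on its complement. Its improvement over $W=0$ is $2v^TGu-\|v\|^2u^TGu$. Maximizing over $v$ gives
$$\theta^2\,\frac{\|M_{\mathcal S^c\mathcal S}\,u_{\mathcal S}\|^2}{u^TGu}.$$
Let $\theta^2\gamma$ be the largest improvement, and put $\beta=\max_{\mathcal S}\|M_{\mathcal S^c\mathcal S}\|^2\le n^2$. Since $\|G-I\|\le2n\theta$, we have $|\gamma-\beta|\le4n^3\theta\le\xi/4$.

Let $c(\mathcal S)\le n^2/4$ be the size of the cut. Testing with constant vectors gives the lower bound below, and the Frobenius norm gives the upper bound:
$$|\mathcal S||\mathcal S^c|+2\xi c(\mathcal S)\le\|M_{\mathcal S^c\mathcal S}\|^2\le|\mathcal S||\mathcal S^c|+(2\xi+\xi^2)c(\mathcal S).$$
The last term is less than one, while an unbalanced cut has $|\mathcal S||\mathcal S^c|\le n^2/4-1$. Thus $\beta$ is attained by a bisection. If $c^*$ is the maximum bisection size, then
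$$0\le\beta-n^2/4-2\xi c^*\le\xi/4 .$$
Hence $c^*$ is the integer nearest to $(\gamma-n^2/4)/(2\xi)$. ∎

***Proof of Theorem 5.3:***

We use the following theorem of Manurangsi [16]. There is a constant $c_0>0$ such that, under ETH, no polynomial-time algorithm distinguishes these cases for a graph on $\nu$ vertices and an integer $k\le\nu$:

- **Yes:** the graph contains a $k$-clique.
- **No:** every set of $k$ vertices spans at most $\rho\binom k2$ edges, where $\rho=\nu^{-1/(\log\log\nu)^{c_0}}$.

The distinction is trivial if $\rho\binom k2<1$, or if the graph has fewer than $\binom k2$ edges. We exclude these cases and take $\nu$ large. In particular, $k\ge\rho^{-1/2}$ is large.

*Construction.* Replace each edge by two opposite arcs, and use the arcs as items. Then $k(k-1)\le n\le\nu^2$. Let $\mathsf B\in\mathbb R^{\nu\times n}$ have column $b_j=e_u-e_v$ for the arc $j=(u,v)$, so that $\mathsf B\mathbf 1=0$. Put
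$$\xi=\frac1{12n},\qquad\omega=\frac{9\nu^3}{\xi^2},\qquad G_0=I-\frac{\mathbf 1\mathbf 1^T}n+\frac{4\,\mathbf 1\mathbf 1^T}{n^2},\qquad G=G_0+\omega\,\mathsf B^T\mathsf B .$$
We have $0\prec G_0\preceq I$. To realize $G$ with polynomial size, take $\Lambda=\frac4nI$ and let $X$ stack $\omega$ copies of $\mathsf B$ and $n(n-4)$ copies of $\frac1n(I-\mathbf 1\mathbf 1^T/n)$.

For $L$ with columns $\ell_j$, define
$$\alpha_j=1+L_{jj},\qquad x_j=\alpha_je_j-\ell_j,\qquad\phi_j=x_j^TGx_j .$$
By (1), $\sum_j\phi_j=f(\operatorname{off}(L))+\operatorname{tr}\Lambda$.

*Yes case.* Fix a vertex $o$ of the clique. For an arc $j=(u,v)$ between two other clique vertices, take $\ell_j=e_{(o,v)}-e_{(o,u)}$. Then $\mathsf Bx_j=0$ and $\phi_j\le3$. For every other arc take $\ell_j=-\mathbf 1$, which gives $x_j=\mathbf 1$ and $\phi_j=4$. This matrix has rank at most $k$, and
$$\sum_j\phi_j\le4n-(k-1)(k-2).\tag{11}$$

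*No case.* Let $r=\lfloor k\rho^{-1/2}/64\rfloor\ge k$, and let $L$ have rank at most $r$. Call $j$ *special* if $\phi_j\le4$ and $|\alpha_j|\ge\xi$. For such an arc,
$$\|b_j-\mathsf B\ell_j/\alpha_j\|\le\frac2{\xi\sqrt\omega}=\frac23\nu^{-3/2}.$$
Suppose $r+1$ special arcs form a forest. Choose a nonzero vector $y$ indexed by these arcs with $\sum_jy_j\ell_j/\alpha_j=0$, and put $h=\sum_jy_jb_j$. Then $\|h\|\le\frac23\nu^{-3/2}\|y\|_1$.

In a forest, $y_j$ equals, up to sign, the sum of the entries of $h$ over one of the two components created by removing $j$. Hence $|y_j|\le\sqrt\nu\|h\|$, and $\|y\|_1\le\nu^{3/2}\|h\|\le\frac23\|y\|_1$. This is a contradiction.

A spanning forest of the special arcs thus has at most $r$ edges, so they touch at most $2r$ vertices. By averaging over $k$-subsets, every set of at least $k$ vertices has edge density at most $\rho$. There are therefore at most $4\rho r^2$ special arcs.

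Next, project the column space of $L$ onto $\mathbf 1^\perp$. Let $\pi_j$ be the diagonal entries of the orthogonal projector onto the resulting space, so that $\sum_j\pi_j\le r$. Write $\ell_j=\theta\mathbf 1+u$ with $u\perp\mathbf 1$. Then $\ell_j^TG_0\ell_j=4\theta^2+\|u\|^2$, and Cauchy–Schwarz gives
$$|L_{jj}|\le|\theta|+\sqrt{\pi_j}\,\|u\|\le\sqrt{\tfrac14+\pi_j}\,\sqrt{\ell_j^TG_0\ell_j}\le\sqrt{\tfrac14+\pi_j}\,\big(\sqrt{\phi_j}+|\alpha_j|\big).$$
If $|\alpha_j|<\xi$, then $|L_{jj}|\ge1-\xi$. It follows that $\sqrt{\phi_j}\ge(\frac14+\pi_j)^{-1/2}-3\xi>0$, and hence
$$\phi_j\ge(\tfrac14+\pi_j)^{-1}-12\xi\ge4-16\pi_j-1/n .$$
The final bound also holds when $\phi_j>4$, so it holds for every nonspecial arc. Since $16r\le k^2/4$ and $16\rho r^2\le k^2/256$, we obtain
$$\sum_j\phi_j\ge4n-16r-1-16\rho r^2\ge4n-k^2/3 .\tag{12}$$

*Conclusion.* Take $c=c_0+1$. For large $\nu$, we have $k\,n^{1/(\ln\ln n)^c}\le r$. In the Yes case, the optimal excess loss is at most $4n$. An algorithm with the stated guarantee would therefore return, by (11), a matrix with
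$$\sum_j\phi_j\le4n-(k-1)(k-2)+1<4n-k^2/3 .$$
By (12), it cannot do so in the No case. This contradicts [16]. ∎

## B Related Works

Reduced-rank regression has an SVD solution when all outputs share a Hessian [13]. The low-rank formula of Guo et al. [11] covers this case, which is $s=t=0$ in our notation. The methods of Steck [21] and Li et al. [15] address item-specific Hessians without approximation guarantees. We are not aware of an earlier polynomial-time relative-error guarantee for (C), (S) or (D) on arbitrary data with a rank bound depending only on $k$ and $\epsilon$.

Greedy and local search methods apply to general rank-constrained convex objectives [2, 19]. Their rank bounds involve a restricted condition number, or the smoothness of the loss and the norm of the comparator. Extreme-point arguments for relaxations with $n$ side criteria give an additive overhead of order $\sqrt n$, as in fair PCA [22]. Theorem 4.1 instead charges only for the number of constraints on a single column.

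Weighted low-rank approximation is the case of diagonal Hessians. Razenshteyn et al. [18] give relative-error algorithms whose running time is exponential in the rank parameters. Musco et al. [17] and Bhaskara et al. [4] give polynomial-time algorithms with increased rank and additive error. For a missing diagonal, [17] also obtains relative error in time exponential in $k$. These results do not cover the correlated Hessians of an LAE. Tunçel et al. [23] prove NP-hardness of exact diagonal-plus-low-rank decomposition. This implies hardness of (S) at rank exactly $k$, because zero excess loss is attainable precisely when $G^{-1}$ has such a decomposition. Theorem 5.3 allows an almost polynomial increase in rank. Its use of incidence vectors follows the hardness proof for robust subspace recovery by Hardt and Moitra [12].

Learning a shared covariance for several ridge problems goes back to convex multi-task feature learning [1], and log-determinant reweighting is a classical rank heuristic [8]. The relaxation in Section 4.1 is of the type developed in [3]; our contribution there is its rounding guarantee. Dereziński et al. [6] and Dereziński and Rebrova [7] relate expected random projections to ridge resolvents, up to error terms. Lemma 3.3 begins with their leave-one-out representation and uses a rotation average to obtain a one-sided inequality for every spectrum. Guo et al. [10] compare item-specific LAE covariances with a shared one through rank-one modifications and eigenvalue monotonicity. Theorem 3.4 uses a comparison of this kind for effective dimensions.

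## C Conclusions and Discussions

The two usual ways of removing the diagonal from a low-rank LAE have different computational costs. With a constraint, five additional latent dimensions suffice to match the optimum. With subtraction, $O(k/\epsilon)$ dimensions suffice for a factor $1+\epsilon$, while matching the optimum requires an almost polynomial increase under ETH. In the regression formulation, each stiff direction adds one to our rank bound, whereas each soft direction adds $O(k/\epsilon)$.

### C.1 Limitations

We do not know whether the overhead of five for (C) can be reduced to one. For (S), the lower bound excludes polylogarithmic dependence on $1/\epsilon$, but does not show that linear dependence is optimal. That lower bound also uses signed data, unlike Theorem 5.2.

Our guarantees concern the training objective with separate encoder and decoder weights, so they do not cover the tied, normalized weights of ELSA [24]. The algorithms are analyzed in exact arithmetic. We have not optimized their running times or evaluated them experimentally.
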